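# The Size of Approximate Pareto Sets for Multi-Objective $k$-Clustering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

When two clustering objectives conflict, an approximate Pareto set lists the trade-offs that are worth considering. We ask how long this list has to be for $k$ clusters on $n$ points. We answer the question up to constant factors for every pair of objectives studied by Arutyunova et al. (NeurIPS 2024). For two $k$-median or $k$-means objectives, $O(k^2/\epsilon)$ clusterings always form a $(1+\epsilon)$-approximate Pareto set, whatever the number of points and the range of the distances, and this is tight. For a fixed approximation factor and $n\ge k^2$, the worst-case size is $\Theta(k\cdot\min\{\log n,\sqrt{k+\log n},k\})$. It drops to $\Theta(k)$ if one objective is $k$-center or $k$-diameter. With more objectives, independence of $n$ requires a larger approximation factor. For $m$ $k$-median objectives and fixed $k$, the worst-case size of an $\alpha$-approximate Pareto set is $\Theta((\log n)^{\max\{0,m-\lceil\alpha\rceil\}})$, which is bounded exactly when $\alpha>m-1$.

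## 1 Introduction

Data often comes with two notions of distance. Districts, for instance, can be close on the map or similar in income. Arutyunova, Eube, Röglin, Schmidt, Sturm and Wargalla [2] propose to give the analyst an approximate Pareto set in this situation, and they compute such sets for many pairs of objectives.

Somebody then has to inspect the set, so its size matters. The size bounds in [2] grow with the input. It is not clear that they should. If the number of clusters stays fixed, can more data keep creating substantially different trade-offs? The following example shows that there can be many more trade-offs than clusters.

**Example 1.** *Let $k=2s+1$. Measure the $k$-median cost of a planar point set once by horizontal and once by vertical distances. Put very large groups of points at $(0,0)$, $(\xi_i,0)$ and $(0,\eta_j)$ for $i,j\in\{1,\dots,s\}$, so that these locations take all centers. A smaller group at $(\xi_i,\eta_j)$ can be sent to the left or downwards. For any large integer $M$, coordinates and group sizes can be chosen so that these two moves cost $M^t$ and $M^{-t}$ for the $t$-th of the $s^2$ groups. Sending the first $t$ groups to the left and the others downwards gives $s^2$ clusterings, none of which approximates another. Section B.1 has the details.*

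We show that, up to constant factors, no instance is worse than this one.

**Objectives** We use the model of [2]. A *solution* for a point set $\mathcal P$ is a map $\sigma$ from $\mathcal P$ onto a set of $k$ centers in $\mathcal P$. Each objective $f_i$ evaluates $\sigma$ in its own metric $d_i$.

- $k$**-center** ($\mathsf{rad}$): $\max_p d(p,\sigma(p))$.
- $k$**-diameter** ($\mathsf{diam}$): the largest distance within a cluster.
- $k$**-median** ($\mathsf{med}$): $\sum_p d(p,\sigma(p))$.
- $k$**-means** ($\mathsf{mean}$): $\sum_p d(p,\sigma(p))^2$.
- $k$**-min sum radii** ($\mathsf{msr}$): the sum of the cluster radii. As in [2], fewer than $k$ clusters are allowed here.
- $k$**-separation** ($\mathsf{sep}$): the smallest distance between points of different clusters.

Separation is maximized, and the other objectives are minimized. A *norm objective* [5] has the form $f(\sigma)=\|(d(p,\sigma(p)))_p\|$ for a monotone, permutation-invariant norm, scaled so that $\|(1,0,\dots,0)\|=1$. Examples are $\mathsf{rad}$, $\mathsf{med}$, $\sqrt{\mathsf{mean}}$ and ordered $k$-median.

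We allow distance zero between distinct points. Our lower bounds rest on finitely many strict inequalities, so they survive adding a tiny constant to all distances between distinct points.

**Multi-objective Optimization and Pareto Sets** A solution $\tau$ *$\alpha$-covers* $\sigma$ if it is worse than $\sigma$ by a factor of at most $\alpha$ in every objective. An *$\alpha$-approximate Pareto set* contains an $\alpha$-cover of every Pareto-optimal solution, and hence of every solution. For given objectives, let $S_\alpha(n,k)$ be the least number such that every instance with at most $n$ points has an $\alpha$-approximate Pareto set of at most this size. Throughout, $\epsilon\in(0,1]$ and logarithms have base 2.

**Related work on Pareto sets** Papadimitriou and Yannakakis [13] show that $O((\log\Delta/\epsilon)^{m-1})$ solutions suffice for $m$ objectives whose positive values span a ratio $\Delta$. This is tight for general problems [3]. Compton et al. [6] remove the dependence on $\Delta$ when the set of attainable value vectors is convex, which is not the case for clustering. Diakonikolas and Yannakakis [7] compute approximate Pareto sets that are nearly smallest for the given instance. We bound how large the smallest set can be. Gupta, Moondra and Singh [10] study the size of portfolios that serve many norms of a single cost vector.

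**Related work on multi-objective clustering** The closest work is [2], whose size bounds appear in Table 1. In particular, its Corollary 40 gives a 2-approximate Pareto set of size $O(n)$ for two objectives from $\{\mathsf{rad},\mathsf{diam}\}$. Exact Pareto sets can have size $\Omega(n^2)$ for these pairs and size $2^k$ for $\mathsf{med}$ with $\mathsf{mean}$ [2]. Alamdari and Shmoys [1] combine $k$-center and $k$-median in one metric. Chakrabarty, Conroy and Sarkar [4] choose common centers for several metrics, but let each metric have its own assignment.

We use several familiar tools. These are geometric rounding of objective values [13], the farthest-first order and its nets [8, 11], and moving points to the centers of a good solution [9]. We also use the standard step of replacing a center by a typical member of its cluster.

## 2 Results

Table 1: Worst-case size $S_\alpha(n,k)$ for fixed $\alpha>1$, $k\ge2$ and $n\ge k^2$.

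| first objective | second objective | bound given in [2] | this paper |
|---|---|---|---|
| med / mean | med / mean | polynomial in the input length, by [13] | $\Theta(k\min\{\log n,\sqrt{k+\log n},k\})$ |
| rad / diam | rad / diam | $O(n^2)$; $O(n)$ for $\alpha=2$ | $\Theta(k)$ |
| rad / diam | med / mean | $O(n^2)$ | $\Theta(k)$ |
| sep | rad / diam / msr | $O(n^2)$ | $\Theta(k)$ |
| sep | med / mean | $O(n^2)$ | $\Theta(k\log n)$ |
| sep | sep | $O(n^2)$ | $\Theta(n)$ |

These results concern existence. For $\alpha$ close to 1, even a single minimization objective is NP-hard to approximate. Section 3 gives an algorithmic consequence, and the theorems are proved in the supplementary material.

### 2.1 Combinations of $k$-median and $k$-means

**Theorem 2.** *Let $\Phi(n,k)=k\cdot\min\{\log n,\sqrt{k+\log n},k\}$, where $n\ge2$.*

1. *If each of $f_1,f_2$ is a norm objective or $\mathsf{mean}$, then $S_{1+\epsilon}(n,k)=O(\Phi(n,k)/\epsilon)$.*
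2. *If $f_1,f_2\in\{\mathsf{med},\mathsf{mean}\}$ and $n\ge k^2$, then $S_\alpha(n,k)=\Omega(\Phi(n,k))$ for every fixed $\alpha>1$.*
3. *If $f_1,f_2\in\{\mathsf{med},\mathsf{mean}\}$ and $k\ge3$, then $\sup_n S_{1+\epsilon}(n,k)=\Theta(k^2/\epsilon)$.*

*The lower bounds hold for planar point sets, with $d_1$ and $d_2$ the horizontal and the vertical distance.*

As $\log n$ passes $\sqrt k$, $k$ and $k^2$, the size goes through four regimes:
$$k\log n,\qquad k^{3/2},\qquad k\sqrt{\log n},\qquad k^2 .$$
The later regimes describe points with large integer weights. Part 1 also shows that one list of $O(k^2/\epsilon)$ clusterings contains a $(1+\epsilon)$-approximate $k$-median solution for every mixture $\lambda_1d_1+\lambda_2d_2$ with $\lambda_1,\lambda_2\ge0$.

**Techniques** In each metric, the $k$ optimal centers can be described by $O(k)$ pairs of a subset and a distance scale. One pair from each metric defines a *cell* of points, so there are $O(k^2)$ cells. A cell has two prices, one for moving its points in each metric. If no center is near a cell, then the solution already pays a constant fraction of one of these prices. We rebuild the solution using only moves whose prices it can afford. It follows that every Pareto-optimal solution has a value that is at most a constant times the sum of its affordable prices. A list of $N$ prices leaves only $O(N)$ orders of magnitude for such a value.

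For the bound $k\sqrt{k+\log n}$, we apply this argument to short stretches of the Pareto front. The length of a stretch is governed by the product of the numbers of distances that matter in the two metrics. Each distance matters in at most two stretches.

### 2.2 Combinations involving $k$-center, $k$-diameter or $k$-separation

**Theorem 3.** *The last five rows of Table 1 hold. For $\alpha=1+\epsilon$, the constants in the upper bounds are $O(1/\epsilon)$.*

**Techniques** A radius that is much larger than the optimal radius is close to a distance between two optimal centers. These distances have only $O(k)$ orders of magnitude. Separation behaves differently because it can force points across a gap one at a time.

### 2.3 More than two objectives

**Theorem 4.** *Fix $m\ge2$, $k\ge1$ and $\alpha>1$. For $m$ $k$-median objectives,*
$$S_\alpha(n,k)=\Theta\big((\log n)^{\max\{0,\,m-\lceil\alpha\rceil\}}\big).$$
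*Moreover, $S_{j+\epsilon}(n,k)\le(mk/\epsilon)^{O(m^2)}(\log n)^{m-1-j}$ for $n\ge 2$ and $j\in\{1,\dots,m-1\}$.*

For three metrics, a list whose length depends only on $k$ and $\epsilon$ therefore achieves the factor $2+\epsilon$. The factor 2 can require $\Omega(\log n)$ solutions, even for $k=1$. We do not determine the exact dependence on $k$ for $m\ge3$.

**Techniques** We call an objective of a solution *pinned* if its value is near a member of a list whose length is independent of $n$. Pinned objectives can be rounded to few values. If $h$ objectives are pinned, we can choose new centers that bring all other objectives down to the list. This costs a factor of about $h+1$ in the pinned objectives, and star metrics show that the loss is necessary.

## 3 Application: $k$-center with two different metrics

For $f_1,f_2\in\{\mathsf{rad},\mathsf{diam}\}$, the algorithm of [2] computes a 2-approximate Pareto set in time $O(n^3)$. Running its walk through pairs of radii on a much smaller grid gives a running time that is linear in $n$.

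**Corollary 5.** *For $f_1,f_2\in\{\mathsf{rad},\mathsf{diam}\}$, a $(2+\epsilon)$-approximate Pareto set of size $O(k/\epsilon)$ can be computed in time $O(nk^2/\epsilon)$, given constant-time access to distances.*

*Proof.* Run Gonzalez's $O(nk)$-time 2-approximation for $k$-center [8] in each metric. Lemma 8 below then gives, for each $i$, a sorted list of $O(k/\epsilon)$ numbers, including 0, to which every value of $f_i$ can be rounded up within a factor $1+\epsilon/2$.

We test a pair $(R_1,R_2)$ as in [2, 12]. Let $\beta_i=2$ for $\mathsf{rad}$ and $\beta_i=1$ for $\mathsf{diam}$. For up to $k$ rounds, make an unassigned point a center and give it all unassigned points within $d_i$-distance $\beta_iR_i$ for both $i$. This takes time $O(nk)$. If no point remains, we obtain a solution with values at most $(2R_1,2R_2)$. Otherwise we have $k+1$ points that certify that no solution has values at most $(R_1,R_2)$.

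Start with the smallest $R_1$ and the largest $R_2$. After a failure, move to the next larger $R_1$. After a success, output the solution and move to the next smaller $R_2$. The walk leaves the grid after $O(k/\epsilon)$ tests.

Let $(R_1^*,R_2^*)$ be the rounded values of any solution. In the region $R_1\le R_1^*$, $R_2\ge R_2^*$, no test with $R_1=R_1^*$ fails. So the walk leaves this region by a success with $R_1\le R_1^*$ and $R_2=R_2^*$. $\square$

# Supplementary Material

We evaluate norm objectives on arbitrary maps $\mathcal P\to\mathcal P$. Suppose a map has fewer than $k$ clusters, each containing its center. Turning further points into singletons makes it a solution without increasing $\mathsf{diam}$ or any norm objective. We use this without further mention.

## A Upper Bounds for Two Objectives

### A.1 Counting scales

**Lemma 6.** *Suppose there are $T$ intervals of the form $[x,2x]$ such that every Pareto-optimal solution has at least one of its two values in one of these intervals or in $\{0,\infty\}$. Then there is a $(1+\epsilon)$-approximate Pareto set of size $O((T+1)/\epsilon)$.*

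*Proof.* Cut each interval into $\lceil1/\epsilon\rceil$ equal pieces, and add the pieces $\{0\}$ and $\{\infty\}$. For each piece and each $i$, consider the solutions with $f_i$ in that piece. Keep one that is best in the other objective. It $(1+\epsilon)$-covers the rest. $\square$

Let $(A,d)$ be a finite metric space. A number $r\in\{2^t:t\in\mathbb Z\}$ is a *scale* of $q\in A$ if $r\le d(q,q')<2r$ for some $q'\in A$. In addition, $\infty$ is a scale of every point. It is known that only $O(|A|)$ different scales occur (see [2, Lemma 39]). We also need to record where they occur.

**Lemma 7.** *There is a family of at most $10|A|$ pairs $(U,r)$, where $U\subseteq A$ has diameter at most $r/2$, with the following property. For every $q\in A$ and every scale $r$ of $q$, the family contains a pair $(U,r)$ with $q\in U$.*

*Proof.* Order $A$ farthest-first. Let $\rho(q)$ be the distance from $q$ to its predecessors, with $\rho=\infty$ for the first point. The points of $N_\delta=\{q:\rho(q)>\delta\}$ have pairwise distances larger than $\delta$, and every point of $A$ is within distance $\delta$ of $N_\delta$.

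For each power of two $r$, partition $A$ by nearest point of $N_{r/4}$. The parts have diameter at most $r/2$. Include $(U,r)$ whenever the part $U$ contains a point with scale $r$. Also include $(A,\infty)$.

Consider an included pair with finite $r$, and let $u$ be its net point. By the definition of a scale, some other part has a net point $u'$ with $d(u,u')<5r/2$. If $u\notin N_{8r}$, charge the pair to $u$. Otherwise $u'\notin N_{8r}$, and we charge it to $u'$.

For fixed $r$, a point is charged at most twice, because no two points of $N_{8r}$ are within distance $5r$. A point is charged only if $r/4<\rho\le8r$, which holds for at most five values of $r$. The first point is never charged. So the family has at most $10(|A|-1)+1$ members. $\square$

**Lemma 8.** *Let $A$ be the center set of a 2-approximate $k$-center solution of radius $E$. Every positive value of $\mathsf{rad}$ or $\mathsf{diam}$ lies in $[E/2,4E]$ or in $[r/2,4r]$ for a finite scale $r$ occurring in $(A,d)$. These are at most $10k$ intervals. The positive values of any norm objective lie in at most $10k$ intervals of ratio $8n$.*

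*Proof.* A value $x$ of $\mathsf{rad}$ or $\mathsf{diam}$ is a distance $d(p,q)$. It is at least the optimal radius, so $x\ge E/2$. If $x>4E$, then the points of $A$ nearest to $p$ and $q$ have a distance $D\in[x/2,3x/2]$. The scale $r$ with $r\le D<2r$ satisfies $x\in[r/2,4r]$. Lemma 7 bounds the number of scales. Finally, every norm objective $f$ satisfies $\mathsf{rad}\le f\le n\cdot\mathsf{rad}$. $\square$

**Definition 9.** *Let $\mathcal L$ be a finite multiset of nonnegative numbers. A number $x>0$ is* $c$-tied *to $\mathcal L$ if $x\le c\sum_{g\in\mathcal L,\ g\le cx}g$.*

**Lemma 10.** *Let $X$ be a set of numbers that are $c$-tied to $\mathcal L$, any two of which differ by a factor of at least 2. Then $|X|\le2c^2|\mathcal L|$.*

*Proof.* Divide the defining inequality by $x$ and sum over $X$. This gives $|X|\le c\sum_{g\in\mathcal L}\sum_{x\in X,\,x\ge g/c}g/x$. Each inner sum is at most $c+c/2+\dots=2c$. $\square$

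### A.2 Combinations involving $k$-center, $k$-diameter or $k$-separation

*Proof of the upper bounds in Theorem 3.* Lemmas 6 and 8 give $O(k/\epsilon)$ if one objective is $\mathsf{rad}$ or $\mathsf{diam}$. They give $O(k\log n/\epsilon)$ if one objective is a norm objective. This includes $\mathsf{mean}$, since a factor $1+\epsilon/3$ in $\sqrt{\mathsf{mean}}$ is a factor of at most $1+\epsilon$ in $\mathsf{mean}$.

Every finite value of $\mathsf{sep}$ is the length of an edge of a fixed minimum spanning tree. So $n-1$ solutions suffice for two separation objectives.

It remains to combine $\mathsf{sep}$ with $\mathsf{msr}$. In the metric of $\mathsf{msr}$, take an optimal $k$-center solution $\pi$ that maps each center to itself. Let $E$ be its radius, and fix a minimum spanning tree on its centers.

Let $\sigma$ be Pareto-optimal with $\mathsf{msr}$-value $x>0$. Then $x\ge E$. Delete the tree edges longer than $3x$, and cluster the points $p$ by the component of $\pi(p)$. Since $d(\pi(p),\pi(\sigma(p)))\le3x$, the new clusters are unions of clusters of $\sigma$. Hence the separation does not decrease. The new sum of radii is at most $kE$ plus the length of the remaining edges. By Pareto-optimality, it is at least $x$.

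Thus $x$ is 3-tied to the multiset of the $k-1$ edge lengths and $k$ copies of $E$. By Lemma 10, $O(k)$ intervals of ratio 2 contain all such $x$, and Lemma 6 applies. $\square$

### A.3 Combinations of $k$-median and $k$-means

In this section, $f_1$ and $f_2$ are norm objectives with norms $\|\cdot\|_1$ and $\|\cdot\|_2$. The subscripts index the objectives. We first show that one member of each cluster can serve as its center in both metrics.

**Lemma 11.** *Partition $\mathcal P$ into clusters, and let $K(p)$ be the cluster of $p$. For $i=1,2$, let $\pi_i:\mathcal P\to\mathcal P$ be a map and let $o_{i,K}\in\mathcal P$ be a point for each cluster $K$. Put $e_i(p)=d_i(\pi_i(p),o_{i,K(p)})$. Then there are points $q_K\in K$ with*
$$\big\|\big(d_i(\pi_i(p),\pi_i(q_{K(p)}))\big)_p\big\|_i\le3\|e_i\|_i\qquad\text{for }i=1,2.$$

*Proof.* Let $\mu_{i,K}$ be the $\lceil|K|/2\rceil$-th largest value of $e_i$ on $K$. Fewer than half of the points of $K$ exceed it. So some $q_K\in K$ has $e_i(q_K)\le\mu_{i,K}$ for both $i$.

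At least half of the entries of $e_i$ on each $K$ are at least $\mu_{i,K}$. Hence the vector $(\mu_{i,K(p)})_p$ is bounded coordinatewise by the sum of two permuted copies of $e_i$, and its norm is at most $2\|e_i\|_i$. Now use $d_i(\pi_i(p),\pi_i(q_{K(p)}))\le e_i(p)+\mu_{i,K(p)}$. $\square$

**Definition 12.** *A* staircase *is a set of Pareto-optimal solutions with positive values, any two of which differ by a factor of at least 2 in both objectives.*

The next lemma is the main step.

**Lemma 13.** *There is an absolute constant $c$ with the following property. Let $\mathcal S$ be a staircase, $\mathcal G$ a partition of $\mathcal P$, and $\pi_1,\pi_2:\mathcal P\to\mathcal P$ two maps. Suppose that for every $\sigma\in\mathcal S$,*

1. *each cluster of $\sigma$ lies within a part of $\mathcal G$, and*
2. *$f_i(\pi_i)\le3f_i(\sigma)$ for $i=1,2$.*

*Then $|\mathcal S|\le cN$, where $N=\sum_{G\in\mathcal G}|\pi_1(G)|\cdot|\pi_2(G)|$.*

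*Proof.* Write $\hat d_i(p,q)=d_i(\pi_i(p),\pi_i(q))$. For each $G\in\mathcal G$, apply Lemma 7 to $(\pi_1(G),d_1)$ and to $(\pi_2(G),d_2)$. A *cell* consists of $G$ and one pair $(U_i,r_i)$ from each of the two families, such that
$$Q=\{p\in G:\pi_1(p)\in U_1,\ \pi_2(p)\in U_2\}$$
is nonempty. Its *$i$-th price* is $r_i\|\mathbf 1_Q\|_i$. There are at most $100N$ cells. Let $\mathcal L_i$ be the multiset of their finite $i$-th prices together with $f_i(\pi_i)$.

Fix $\sigma\in\mathcal S$ with values $x_1,x_2$. We show that $x_i$ is 48-tied to $\mathcal L_i$ for some $i$. Lemma 10 then gives $|\mathcal S|\le2\cdot48^2(|\mathcal L_1|+|\mathcal L_2|)$, as required.

By assumption 2, $\|(d_i(\pi_i(p),\sigma(p)))_p\|_i\le4x_i$. Lemma 11 gives a map $\sigma'$ with the same clusters, each containing its center, such that
$$\|(\hat d_i(p,\sigma'(p)))_p\|_i\le12x_i\qquad\text{for }i=1,2.\tag{1}$$
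Call an $i$-th price *cheap* if it is at most $48x_i$.

*Claim. Let $p$ lie in a cell with data $G,Q,r_1,r_2$. Suppose that no center $o\in G$ of $\sigma'$ has $\hat d_i(p,o)<r_i$ for both $i$. Then one of the two prices of the cell is cheap.*

To see this, let $q\in Q$. By assumption 1, $\sigma'(q)\in G$. So $\hat d_i(p,\sigma'(q))\ge r_i$ for some $i$, and this $r_i$ is finite. Since $\hat d_i(p,q)\le r_i/2$, we get $\hat d_i(q,\sigma'(q))\ge r_i/2$. One index $i$ works for at least half of $Q$, and the indicator vector of these points has norm at least $\|\mathbf 1_Q\|_i/2$. Now (1) gives $r_i\|\mathbf 1_Q\|_i/4\le12x_i$, which proves the claim.

We reassign each $p\in G$ as follows. Let $r_i$ start at the smallest scale of $\pi_i(p)$ in $\pi_i(G)$. If some center $o\in G$ of $\sigma'$ has $\hat d_i(p,o)<r_i$ for both $i$, set $\tau(p)=o$ and stop. Otherwise take a cell with scales $r_1,r_2$ that contains $p$. Choose an index $i$ whose price is cheap, raise $r_i$ to the next scale of $\pi_i(p)$, and repeat. The process ends, at the latest when $r_1=r_2=\infty$, because $G$ contains a center.

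If $\hat d_i(p,\tau(p))>0$, then this distance lies in $[r,2r)$ for a scale $r$ of $\pi_i(p)$ that is smaller than the final $r_i$. At some step, $r_i$ was raised from $r$, in a cell that contains $p$ and has a cheap $i$-th price. Therefore
$$\hat d_i(p,\tau(p))\le\sum_{\text{cells with cheap $i$-th price}}2r_i\,\mathbf 1_Q(p),$$
where $r_i$ and $Q$ now refer to the cell in the sum. Let $\Sigma_i$ be the sum of the cheap $i$-th prices. Taking norms gives
$$\|(d_i(p,\pi_i(\tau(p))))_p\|_i\le f_i(\pi_i)+2\Sigma_i .$$

Apply Lemma 11 to the clusters of $\tau$, with identity maps and with $o_{i,K(p)}=\pi_i(\tau(p))$. We obtain a solution whose $i$-th value is at most
$$3f_i(\pi_i)+6\Sigma_i\le6\sum_{g\in\mathcal L_i,\ g\le48x_i}g .$$
Since $\sigma$ is Pareto-optimal, the right-hand side is at least $x_i$ for some $i$. $\square$

**Lemma 14.** *Every staircase has $O(k\cdot\min\{k,\sqrt{k+\log n}\})$ members.*

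*Proof.* Let $T$ be the size of the staircase, and let $\pi_i^*$ be an optimal solution for $f_i$ alone. Lemma 13 with $\mathcal G=\{\mathcal P\}$ and $\pi_i=\pi_i^*$ gives $T\le ck^2$.

Let $W=\lceil4ck+2\log n+1\rceil$. It remains to show $T=O(k\sqrt W)$. If $T<W$, then $T\le\sqrt{W\cdot ck^2}$. Otherwise sort the staircase by $f_1$, which sorts it by $f_2$ in reverse. Form $\lfloor T/W\rfloor$ disjoint blocks of $W$ consecutive solutions.

Fix a minimum spanning tree $F_i$ on the centers of $\pi_i^*$ with respect to $d_i$. For a block, let $\ell_i$ and $h_i$ be its lowest and highest value of $f_i$. An edge of $F_i$ is *live* for the block if its length lies in $(\ell_i/n^2,3h_i]$. Values in non-adjacent blocks differ by a factor of at least $2^{W+1}>3n^2$. So every edge is live for at most two blocks.

Fix a block, and let $\nu_i$ be the number of its live edges in $F_i$. We claim that
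$$W\le c(\nu_1\nu_2+2k).\tag{2}$$
Deleting the edges longer than $3h_i$ splits $F_i$ into *coarse* components. Deleting the live edges as well gives *fine* components. Let $\mathcal G$ group the points $p$ by the pair of coarse components that contain $\pi_1^*(p)$ and $\pi_2^*(p)$.

Every $\sigma$ in the block satisfies $d_i(\pi_i^*(p),\pi_i^*(\sigma(p)))\le3h_i$. No edge on the tree path between two centers is longer than their distance. So $p$ and $\sigma(p)$ lie in the same part, and assumption 1 of Lemma 13 holds.

There are two candidates for $\pi_i$. The first is the map $\rho_i$ that sends $p$ to a fixed representative of the fine component of $\pi_i^*(p)$. It satisfies
$$f_i(\rho_i)\le f_i(\pi_i^*)+n\cdot k\ell_i/n^2\le2\ell_i .$$
The second is the solution $\sigma_i$ of the block with $f_i(\sigma_i)=\ell_i$. On each part $G$, let $\pi_i$ agree with the candidate that has the smaller image on $G$. Then $f_i(\pi_i)\le f_i(\rho_i)+f_i(\sigma_i)\le3\ell_i$, so assumption 2 holds.

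Put $a_G=|\pi_1(G)|$ and $b_G=|\pi_2(G)|$. The second candidate gives $\sum_Ga_G\le k$ and $\sum_Gb_G\le k$. The first shows that $a_G-1$ and $b_G-1$ are at most the numbers of live edges in the two coarse components that define $G$. Different parts have different pairs of components. Hence
$$\sum_Ga_Gb_G\le\sum_G(a_G-1)(b_G-1)+2k\le\nu_1\nu_2+2k,$$
and Lemma 13 yields (2).

Since $W\ge4ck$, inequality (2) gives $\nu_1\nu_2\ge W/(2c)$ and thus $\nu_1+\nu_2\ge\sqrt{2W/c}$. Summing over the blocks gives $\lfloor T/W\rfloor\sqrt{2W/c}\le4k$. Therefore $T=O(k\sqrt W)$. $\square$

*Proof of Theorem 2, part 1.* As in Section A.2, it suffices to treat norm objectives, and the bound $O(k\log n/\epsilon)$ was shown there. Take an inclusion-maximal staircase. Every Pareto-optimal solution with positive values is within a factor 2 of some member in at least one objective. Lemmas 6 and 14 give the other two bounds. $\square$

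## B Lower Bounds for Two Objectives

Fix an integer $M>64\alpha$. Parts of an instance are *far apart* if their distances in both metrics are so large that no solution under consideration assigns a point of one part to a center in another. An *isolated* point is far from all other points. In planar instances, $d_1$ and $d_2$ are the horizontal and the vertical distance.

### B.1 Combinations of $k$-median and $k$-means

Let $z_i=1$ if $f_i=\mathsf{med}$ and $z_i=2$ if $f_i=\mathsf{mean}$. Our instances have the following parameters:

- integers $L\ge s\ge1$ and $b\ge1$;
- distinct integers $u_1,\dots,u_s$ and distinct integers $v_1,\dots,v_s$;
- integers $a(i,j)\in[0,L]$ for $1\le i,j\le s$.

Put $a(i,j)=L$ if $i=0$ or $j=0$, and let $D=10s^2$. There are $b$ gadgets $g=0,\dots,b-1$, placed far apart. In its own coordinates, gadget $g$ has $M^{a(i,j)}$ points at each location $(\xi_i,\eta_j)$ with $0\le i,j\le s$. Here $\xi_0=\eta_0=0$, and for $i,j\ge1$,
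$$\xi_i=M^{(u_i+gD)/z_1},\qquad\eta_j=M^{(v_j-gD)/z_2}.$$

Give the location $(i,j)$ the exponents
$$H=a(i,j)+u_i+gD,\qquad V=a(i,j)+v_j-gD,$$
with $H=\infty$ if $i=0$ and $V=\infty$ if $j=0$. For finite exponents, moving all its points horizontally or vertically to an axis costs $M^H$ or $M^V$. In our instances, all finite $H$ will be distinct, and so will all finite $V$.

For integers $x,y$, a location is *stuck at $(x,y)$* if $H>x$ and $V>y$. Fix a number $k_0\le k$ and add $k-k_0$ isolated points. Call $(x,y)$ *tight* if exactly $k_0$ locations are stuck at $(x,y)$ and more than $k_0$ are stuck at $(x,y-1)$.

**Lemma 15.** *If there are $T$ tight pairs with distinct second coordinates, then every $\alpha$-approximate Pareto set has at least $T$ members.*

*Proof.* For a tight pair $(x,y)$, open a center at each stuck location and each isolated point. Send the location $(i,j)$ to $(i',j')$, where $i'=0$ if $H\le x$ and $i'=i$ otherwise, and likewise $j'=0$ if $V\le y$ and $j'=j$ otherwise. The target is stuck, because locations on the axes have the largest multiplicity. Since the exponents are distinct, this solution $\sigma_{x,y}$ has $f_1\le2M^x$ and $f_2\le2M^y$.

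Now let $x,y$ be any integers, and let $\tau$ satisfy $f_1(\tau)<M^{x+1}/32$ and $f_2(\tau)<M^{y+1}/32$. We show that $\tau$ needs a separate center for each location stuck at $(x,y)$.

At a location with $w$ points, fewer than half of them contribute more than $2f_i(\tau)/w$ to $f_i$. So we can select a point that contributes at most this amount for both $i$. Suppose that the selected points of two stuck locations $(i,j)$ and $(i',j')$ share a center. The locations lie in the same gadget, and by symmetry we may assume $\xi_i>\xi_{i'}$. Then $\xi_i\ge2\xi_{i'}$, so one of the two points has horizontal distance at least $\xi_i/4$ from the center. With multiplicities $w$ and $w'$, this gives
$$f_1(\tau)\ge\min\{w,w'\}\,\xi_i^{z_1}/32 .$$
If $w\le w'$, the numerator is $M^{H(i,j)}$. Otherwise $(i',j')$ is not on an axis, and the numerator is at least $M^{H(i',j')}$. In both cases it is at least $M^{x+1}$, a contradiction.

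Finally, let $(x,y)$ and $(x',y')$ be tight with $y'<y$. A common $\alpha$-cover of $\sigma_{x,y}$ and $\sigma_{x',y'}$ has $f_1\le2\alpha M^x$ and $f_2\le2\alpha M^{y-1}$. The previous argument applies at $(x,y-1)$. So the cover needs more than $k_0$ centers in the gadgets, which is impossible. $\square$

*Proof of Theorem 2, part 2.* We use two constructions, both with $b=\lfloor k/(2s+2)\rfloor$. They have at most $k+b(s+1)^2M^L\le k(2M)^L$ points. Since $n\ge k^2$, this is at most $n$ whenever
$$L\le\lambda:=\frac{\log n}{2\log(2M)}.$$
The claim is trivial for bounded $k$, so we assume that $k$, and hence $\lambda$, is large.

*Construction I: consecutive gadgets trade centers.* Let $s=\lfloor\min\{\lambda,\sqrt k/4\}\rfloor$ and $q=s(s+1)$. Put
$$L=s,\qquad u_i=v_i=(s+1)(i-1),\qquad a(i,j)=(i+j)\bmod s .$$
In gadget $g$, the finite $H$ take each value in $gD+\{0,\dots,q-1\}$ once. The finite $V$ take each value in $-gD+\{0,\dots,q-1\}$ once. For $0\le g\le b-2$ and $0\le t<q$, consider
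$$(x,y)=\big(gD+t,\ -(g+1)D+q-1-t\big).$$
Gadget $g$ has $(s+1)+(q-1-t)$ stuck locations, gadget $g+1$ has $(s+1)+t$, and every other gadget has $s+1$. The total is $k_0:=b(s+1)+q-1\le k$. Lowering $y$ by one makes a further location of gadget $g+1$ stuck. So there are $(b-1)q=\Omega(k\min\{\lambda,\sqrt k\})$ tight pairs with distinct $y$.

*Construction II: groups change direction.* Let $s=\lfloor\min\{\sqrt\lambda/2,k/4\}\rfloor$. Put
$$L=4s^2,\qquad u_i=2s(i-1),\qquad v_j=-2(j-1),\qquad a(i,j)=s^2-s(i-1)+(j-1).$$
Number the locations off the axes by $t=s(i-1)+(j-1)\in\{0,\dots,s^2-1\}$. Location $t$ of gadget $g$ has $H=gD+s^2+t$ and $V=-gD+s^2-t$. The axis locations of the gadget have larger exponents. For $0\le g<b$ and $0\le t<s^2$, consider
$$(x,y)=\big(gD+s^2+t-1,\ -gD+s^2-t\big).$$
In gadget $g$, exactly the $2s+1$ axis locations are stuck. Every other gadget has $s+1$ stuck locations. The total is $k_0:=b(s+1)+s\le k$. Lowering $y$ by one makes location $t$ stuck. So there are $bs^2=\Omega(k\min\{\sqrt\lambda,k\})$ tight pairs with distinct $y$.

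Apply Lemma 15 to Construction I if $\log n\le k$, and to Construction II otherwise. $\square$

*Proof of Theorem 2, part 3.* By parts 1 and 2, only the lower bound for $\epsilon\le1/10$ remains. Use Construction II with $b=1$, $s=\lfloor(k-1)/2\rfloor$ and $M\ge100/\epsilon$. Let $H_t,V_t$ be the exponents of location $t$, and let $\theta\in[1/4,3/4]$ be a multiple of $1/M$.

Define $\sigma_{t,\theta}$ with centers at the axis locations and at the isolated point, if there is one. It sends the locations before $t$, and a $\theta$-fraction of location $t$, horizontally to an axis. It sends all other points off the axes vertically. Its values are at most $(\theta+2/M)M^{H_t}$ and $(1-\theta+2/M)M^{V_t}$.

Let $\tau$ be a $(1+\epsilon)$-cover of $\sigma_{t,\theta}$. Then $f_1(\tau)\le0.9M^{H_t}$ and $f_2(\tau)\le0.9M^{V_t}$. As in Lemma 15, each axis location has a point that contributes at most $2M^{-2s^2}$ to $f_1$ and at most $2M^{-3s^2}$ to $f_2$. A move to another location costs at least $1/4$ in $f_1$ or at least $M^{-2(s-1)}/4$ in $f_2$. So every axis location holds a center, and no center is left for the other locations. Each point of location $t$ therefore pays for a full move to an axis, which gives
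$$f_1(\tau)/M^{H_t}+f_2(\tau)/M^{V_t}\ge1.\tag{3}$$

If $\tau$ also covered some $\sigma_{t',\theta'}$ with $t'<t$, the left side of (3) would be at most $1/M+0.9<1$. If $\tau$ covers $\sigma_{t,\theta}$ and $\sigma_{t,\theta'}$ with $\theta<\theta'$, then (3) gives $(1+\epsilon)(1+\theta-\theta'+4/M)\ge1$, and so $\theta'-\theta<2\epsilon$. Hence $\Omega(s^2/\epsilon)$ solutions are needed. $\square$

### B.2 Combinations involving $k$-center, $k$-diameter or $k$-separation

*Proof of the lower bounds in Theorem 3.* Let $b=\lfloor k/2\rfloor$. In the first two cases, add an isolated point if $k$ is odd.

*Two objectives from $\{\mathsf{rad},\mathsf{diam},\mathsf{med},\mathsf{mean}\}$.* Replacing $\mathsf{mean}$ by its square root only makes covering easier, so we do this. Take far-apart translates of the triples $\{(0,0),(M^g,0),(0,M^{-g})\}$ for $g=1,\dots,b$. For $0\le t\le b$, let $\sigma_t$ merge the horizontal pair in the triples $g\le t$ and the vertical pair in the others. Its values are at most $2M^t$ and $2M^{-t-1}$.

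A common $\alpha$-cover of $\sigma_t$ and $\sigma_{t'}$ with $t<t'$ has clusters of width less than $M^{t+1}$ and height less than $M^{-t'}$. It needs at least two clusters in every triple and three in triple $t+1$, which is too many. So $b+1$ solutions are needed.

*Separation in $d_1$ with a minimization objective $f$ in $d_2$.* Let $w=\lfloor n/k\rfloor-1$. In $d_2$, gadget $g\in\{1,\dots,b\}$ has two locations at distance $D_g=(Mn)^g$, each with $w+1$ points. Match $w$ points of the left location with $w$ points of the right one. Number all pairs $e_1,\dots,e_{bw}$, gadget by gadget. In $d_1$, the pair $e_t$ has distance $M^t$, and all other distances between gadget points are $M^{bw+1}$.

Let $\sigma_t$ have one center at an unmatched point of each location. It sends the right points of $e_1,\dots,e_t$ to the left, and keeps all other points at their locations. Its separation is $M^{t+1}$. An $\alpha$-cover $\tau$ of $\sigma_t$ therefore splits none of $e_1,\dots,e_t$. In each of these pairs, some point is at least half the pair's $d_2$-distance from its center. Thus $f(\tau)\ge f(\sigma_t)/4$ for all five minimization objectives. Two solutions $\sigma_t,\sigma_{t'}$ whose $f$-values differ by a factor larger than $4\alpha$ consequently have no common cover.

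Suppose that $e_t$ is the $j$-th pair of gadget $g$. For $\mathsf{rad}$, $\mathsf{diam}$ and $\mathsf{msr}$ we have $f(\sigma_t)\in[D_g,2D_g]$, so $b$ solutions are needed. For $\mathsf{med}$ ($z=1$) and $\mathsf{mean}$ ($z=2$) we have $f(\sigma_t)\in[jD_g^z,2jD_g^z]$. Taking $j=1,M,M^2,\dots$ in every gadget shows that $b(1+\lfloor\log_Mw\rfloor)=\Omega(k\log n)$ solutions are needed.

*Two separation objectives.* Take $k-2$ isolated points and the points $p_t=(M^t,M^{-t})$ for $1\le t\le n-k+2$. Let $\sigma_t$ split this sequence between $p_t$ and $p_{t+1}$. Consider a common cover of $\sigma_t$ and $\sigma_{t'}$ with $t<t'$. Because of $d_1$, it keeps $p_j$ and $p_{j+1}$ together for all $j<t'$. Because of $d_2$, it does so for all $j>t$. It then has at most $k-1$ clusters, so it is not a solution. Hence $n-k+1$ solutions are needed. $\square$

## C More Than Two Objectives

### C.1 The upper bound

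Let $f_1,\dots,f_m$ be $k$-median objectives, and let $\alpha=j+\epsilon$ with $j\in\{1,\dots,m-1\}$. The case $\alpha>m$ follows from $\alpha=m$. Put $\gamma=\epsilon/(8m)$ and $\delta=\gamma/(5k^2)$. Then
$$(1+\gamma)^2\,j/(1-\gamma)\le\alpha.\tag{4}$$

Let $\pi_i$ be optimal for $f_i$ alone. Write $e_i(p)=d_i(p,\pi_i(p))$ and $E_i=\sum_pe_i(p)$. Sort $\mathcal P$ by non-increasing $e_i$. Cut this order greedily into maximal *$i$-buckets*, each of which is a single point or has total $e_i$-value at most $\delta E_i$. Two consecutive buckets have total value more than $\delta E_i$, so there are at most $3/\delta$ buckets.

Two points have the same *type* if, for every $i$, they have the same image under $\pi_i$ and lie in the same $i$-bucket. The set $\mathcal Y$ of types has size at most $(3k/\delta)^m$. We first show that a solution need not split off tiny parts of a type.

**Lemma 16.** *For every solution $\sigma$ there is a map $\sigma'$ into its centers such that $f_i(\sigma')\le(1+\gamma)f_i(\sigma)$ for all $i$, and every nonempty intersection of a type $Y$ with a cluster of $\sigma'$ has at least $\delta|Y|/k$ points.*

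*Proof.* Let $o_Y$ be a center that serves the most points of $Y$. It serves at least $|Y|/k$ of them. Move to $o_Y$ every point of $Y$ whose center serves fewer than $\delta|Y|/k$ points of $Y$. At most $\delta|Y|$ points of $Y$ move, and the condition on intersections holds afterwards.

Fix $i$ and drop it from the notation. The cost of a moved point $p\in Y$ increases by at most
$$\big(e(p)-d(p,\sigma(p))\big)+d(\pi(p),o_Y).\tag{5}$$
Averaging over the points of $Y$ that $\sigma$ assigns to $o_Y$ gives
$$d(\pi(p),o_Y)\le\frac{k}{|Y|}\sum_{q\in Y}\big(e(q)+d(q,\sigma(q))\big).$$
So the second terms of (5) sum to at most $\delta k(E+f(\sigma))\le2\delta kf(\sigma)$.

For the first terms, fix one of the at most $k^2$ pairs $(\pi(p),\sigma(p))$, and let $R$ be its distance. The first term is at most $\min\{R,e(p)\}$. It is positive only for points in $Z=\{p\in\mathcal P:e(p)>R/2\}$. This set is a prefix of the sorted order, and $R|Z|\le2E$.

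The buckets contained in $Z$ are unions of types. They hold at most $\delta|Z|$ moved points, which contribute at most $2\delta E$. At most one further bucket meets $Z$. It is not a single point, so it contributes at most $\delta E$. The total increase is thus at most $3\delta k^2E+2\delta kf(\sigma)\le\gamma f(\sigma)$. $\square$

Define
$$\mathcal L_i=\{E_i\}\cup\{\,|Y|\cdot d_i(a,a'):Y\in\mathcal Y,\ a,a'\in\pi_i(\mathcal P)\,\}.$$
Let $B=2m/\gamma$. Let $\Lambda=(1+\gamma)^J$ be the smallest power of $1+\gamma$ that is at least $3(1+B)k/\delta+|\mathcal Y|$, and put
$$\Gamma_i=\{\ell(1+\gamma)^t:\ell\in\mathcal L_i,\ t\in\mathbb Z,\ -J\le t\le2J\}.$$
Then $|\Gamma_i|\le(mk/\epsilon)^{O(m)}$.

For a solution with values $x_1,\dots,x_m$, call the index $i$ *pinned* if $\ell/\Lambda\le x_i\le\Lambda\ell$ for some $\ell\in\mathcal L_i$, and *free* otherwise. If $i$ is pinned, every number in $[x_i,\Lambda x_i]$ can be rounded up to $\Gamma_i$ within a factor $1+\gamma$.

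**Lemma 17.** *Let $\sigma$ have values $x_1,\dots,x_m$ and at most $j-1$ pinned indices. Then there are a solution $\tau$ and numbers $b_i\in\Gamma_i$ with $f_i(\tau)\le b_i\le\alpha x_i$ for all $i$.*

*Proof.* Take $\sigma'$ from Lemma 16, and let $\beta=(j-1)/(1-\gamma)$. In each cluster $K$ of $\sigma'$, choose a point $q=q_K$ with the following properties.

- For pinned $i$, the quantity $d_i(q,\sigma'(q))$ is at most $\beta$ times its average over $K$.
- For free $i$, both $d_i(q,\sigma'(q))$ and $e_i(q)$ are at most $B$ times their averages over $K$.

By Markov's inequality, conditions of the first kind exclude at most a $(1-\gamma)$-fraction of $K$. There are none if $j=1$. Conditions of the second kind exclude less than a $\gamma$-fraction. So $q_K$ exists. Let $\tau$ send each $K$ to $q_K$.

For pinned $i$, we get
$$f_i(\tau)\le(1+\beta)f_i(\sigma')\le(1+\gamma)\frac{j}{1-\gamma}\,x_i .$$
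The right-hand side lies in $[x_i,\Lambda x_i]$. Rounding it up to $\Gamma_i$ gives $b_i\le\alpha x_i$ by (4).

For free $i$, we have $f_i(\tau)\le(1+B)f_i(\sigma')\le2(1+B)x_i$. Put $\hat x_i=\sum_pd_i(\pi_i(p),\pi_i(\tau(p)))$. The triangle inequality gives
$$|f_i(\tau)-\hat x_i|\le E_i+\sum_K|K|\,e_i(q_K)\le(1+B)E_i.\tag{6}$$
Since $E_i\le x_i$, it follows that $\hat x_i\le3(1+B)x_i$.

Let $\ell$ be the largest element of $\mathcal L_i$ that is at most $\Lambda x_i$. Then $E_i\le\ell$, and $\ell<x_i/\Lambda$ because $i$ is free. Consider a point $p$ of type $Y$. By Lemma 16, its term occurs at least $\delta|Y|/k$ times in $\hat x_i$. Hence
$$|Y|\cdot d_i(\pi_i(p),\pi_i(\tau(p)))\le(k/\delta)\,\hat x_i\le\Lambda x_i .$$
The left side belongs to $\mathcal L_i$, so it is at most $\ell$. Dividing by $|Y|$ and summing over all points gives $\hat x_i\le|\mathcal Y|\ell$. By (6),
$$f_i(\tau)\le(1+B+|\mathcal Y|)\ell\le\Lambda\ell<x_i .$$
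We take $b_i=\Lambda\ell\in\Gamma_i$. $\square$

*Proof of the upper bound in Theorem 4.* By Lemma 8, adding $O(k\log n/\gamma)$ numbers to $\Gamma_i$ gives a set $\Gamma_i'$ to which every value of $f_i$ can be rounded up within a factor $1+\gamma$.

Consider every index $i_0$ and every choice of budgets $b_i\in\Gamma_i'$ for $i\ne i_0$ such that $b_i\in\Gamma_i$ for at least $j$ indices. If some solution meets these budgets, keep one that minimizes $f_{i_0}$ among those that do. This keeps at most $(mk/\epsilon)^{O(m^2)}(\log n)^{m-1-j}$ solutions.

Suppose that a solution has at least $j$ pinned indices. Select $j$ of them and an index $i_0$ outside the selection. Round the selected values up to $\Gamma_i$, and round the remaining values with $i\ne i_0$ up to $\Gamma_i'$. The solution kept for these budgets is a $(1+\gamma)$-cover.

If the solution has fewer than $j$ pinned indices, use the budgets of Lemma 17 with any $i_0$. The solution kept for them has $f_{i_0}\le f_{i_0}(\tau)$, so it is an $\alpha$-cover. $\square$

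### C.2 The lower bound

*Proof of the lower bound in Theorem 4.* Let $j=\lceil\alpha\rceil-1$ and $h=m-j$. There is nothing to prove unless $h\ge2$. By adding $k-1$ isolated points, we may assume $k=1$. Fix an integer $M>2\alpha$, and let $T\ge2$.

Create a *special* point $s_t$ for each $t\in\{0,\dots,T\}^h$ with coordinate sum $T$. Their number is $Z=\binom{T+h-1}{h-1}\ge3$. Add $j$ groups, each of $N=ZM^T$ *ordinary* points. The metrics are as follows.

- For $i\le h$, the metric $d_i$ is a line. All ordinary points are at 0, and $s_t$ is at $M^{t_i}$.
- For $a\le j$, the metric $d_{h+a}$ is a star with unit edges. The points of group $a$ are distinct leaves, and all other points are at the hub.

The solution with center $s_t$ satisfies
$$jNM^{t_i}\le f_i\le2jNM^{t_i}\quad(i\le h),\qquad f_{h+a}=N\quad(a\le j).$$
No other solution $\alpha$-covers it. An ordinary center from group $a$ has
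$$f_{h+a}=2(N-1)+(j-1)N+Z>(j+1)N\ge\alpha N .$$
A center $s_{t'}$ with $t'\ne t$ has $t'_i>t_i$ for some $i$, and then $f_i\ge jNM^{t_i+1}>2\alpha jNM^{t_i}$.

So every $\alpha$-approximate Pareto set has at least $Z=\Omega(T^{h-1})$ members. The instance has $2^{O(T)}$ points, so we can take $T=\Theta(\log n)$. Finally, $h-1=m-\lceil\alpha\rceil$. $\square$
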